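# On EOQ Cost Models without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the economic order quantity model with backorders, opportunity costs of holding, and a positive, increasing, lower semi-continuous ordering cost function $c$. We determine exactly those $c$ for which every local minimum is global, whatever the cost parameters. The function must be continuous, and its unit cost must first fall and then rise, where either phase may be absent. While the unit cost falls, $Q/c(Q)$ must be concave. While it rises, $c$ must be convex and $Q/c(Q)$ must be a concave function of $Q^{-7}$. Under these conditions one explicit change of variable, depending on $c$ alone, makes the model convex, even with convex holding and backlog cost rates. The class contains $Q^p$, $p\ge0$, exactly when $p\le8$. It also contains every convex ordering cost whose marginal cost is at most four times its unit cost, and the factor four is sharp. For subadditive ordering costs we compute the largest possible deviation from unimodality.

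**Keywords:** Inventory; EOQ cost model; ordering cost function; unimodality; hidden convexity.

---

**1. Introduction.** The economic order quantity (EOQ) model of Harris (1913) has a convex objective function. A buyer who cannot save money by a small change in the order size may therefore conclude that this size is optimal. The conclusion can fail once the purchase and transportation cost $c(Q)$ of an order is nonlinear in its size $Q$. Opportunity costs complicate matters further, because the cost of holding an item then depends on its unit cost $c(Q)/Q$.

Birbil et al. (2015) analyze this model for general $c$. They obtain easy instances by testing convexity in two variables, the cycle length and the order frequency. When shortages and opportunity costs are both present, their convexity result covers affine functions with nonnegative coefficients.

A problem may fail both tests and still be easy. In this paper we ask a question that does not depend on the choice of variable: *for which ordering cost functions is every locally optimal order size globally optimal for every buyer?* A supplier or carrier posts one schedule for many buyers, each with their own setup, holding, backlog and opportunity costs. It is thus natural to fix $c$ and let these parameters vary.

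We answer the question for all positive, increasing, lower semi-continuous $c$. The function must be continuous, with a unit cost that decreases up to some point and increases afterwards. Table 1 lists the remaining conditions. Together they are necessary and sufficient.

| Model | While $c(Q)/Q$ decreases | While $c(Q)/Q$ increases |
|---|---|---|
| Zero opportunity costs | $c(Q)/Q$ convex | $c$ convex |
| Opportunity costs, no shortages | $Q/c(Q)$ concave | $c$ convex |
| Opportunity costs and shortages | $Q/c(Q)$ concave | $c$ convex, and $Q/c(Q)$ concave in $Q^{-7}$ |

Table 1: Conditions under which no choice of parameters produces a spurious local minimum.

In each row, the absence of spurious local minima is explained by convexity in a suitable variable. For instance, if the unit cost decreases and $Q/c(Q)$ is concave, the model is convex in $\int(c(Q)/Q)^2\,dQ$. Up to an affine change, this variable is the cycle length for linear $c$ and the order frequency for constant $c$.

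Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the characterization, and Section 5 treats functions that violate it. Our contributions are (i) the three characterizations in Table 1; (ii) explicit convexifying variables, which for the third class also handle convex holding and backlog cost rates and several items with a shared budget; (iii) the sharp thresholds four and eight stated in the abstract, with an application to the carload discount schedule; (iv) the greatest easy minorant of a subadditive ordering cost function and an exact formula for its deviation from unimodality.

**2. Review of Related Literature.** Much of the work on nonlinear ordering costs concerns particular schedules. Truckload charges are treated by Lippman (1971) and Aucamp (1982), and quantity discounts are surveyed by Munson and Jackson (2015). Unit costs of power form can be handled by geometric programming, as in Lee (1993), which amounts to a logarithmic change of variable. Perera et al. (2017) establish the optimality of $(s,S)$ policies in EOQ models with general costs. That result concerns the form of an optimal policy, whereas we study the optimization of its parameters.

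The closest works are Frenk et al. (2014) and Birbil et al. (2015). The former gives classes of ordering costs and holding-backlog cost rates that lead to convex problems. In the latter, Lemma 4.1 shows for zero opportunity costs that convexity in the cycle length, for all parameters, is equivalent to convexity of $c(Q)/Q$. Convexity in the frequency is likewise equivalent to convexity of $c$. Their Lemma 4.3 extends this, under monotonicity assumptions, to positive opportunity costs without shortages, and their Lemma 4.4 is the affine result mentioned above. For affine pieces with a negative constant term, they note that unimodality might fail and propose Lipschitz optimization. We determine exactly when it can fail.

Two ideas from generalized convexity are relevant. The first is that quasiconvexity under linear perturbations forces convexity; see Crouzeix (1980) for criteria of this kind. The second is the theorem of Johansen (1972) on turning a convex cone of univariate quasiconvex functions into convex functions by a monotone change of variable. Related aggregation conditions are given by Quah and Strulovici (2012). Johansen's theorem anticipates the existence of a common variable in the first two rows of Table 1, where the objective is a positive combination of fixed functions. In the third row the parameters enter nonlinearly. We identify the ordering costs and construct the variable directly in all three cases.

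**3. Mathematical Model.** We use the model of Birbil et al. (2015), written in terms of the order size. The demand rate $\lambda>0$ is fixed. Order sizes range over a nondegenerate interval $I$ that is closed relative to $(0,\infty)$, the main case being $I=(0,\infty)$. An *ordering cost function* is an increasing, lower semi-continuous function $c:I\to(0,\infty)$. Monotonicity is meant in the weak sense. We write
$$x(Q)=\frac{c(Q)}{Q},\qquad u(Q)=\frac{Q}{c(Q)},\qquad e(Q)=\frac{Qc'(Q)}{c(Q)}.$$
Thus $x$ is the unit cost, and the elasticity $e$ is the ratio of marginal cost to unit cost. At a kink, a prime denotes the right derivative. Statements about derivatives refer to interior points.

Let $a>0$ be the fixed cost of an order and $r\ge0$ the opportunity cost rate. Let $f(z)$ be the out-of-pocket holding or backlog cost rate at net inventory level $z$. After optimizing the order-up-to level $S$, the average cost is
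$$F_c(Q)=\frac{\lambda a+\lambda c(Q)+\varphi(Q)}{Q},\qquad \varphi(Q)=\min_{0\le S\le Q}\Big\{\int_{S-Q}^Sf(z)\,dz+\frac r2x(Q)S^2\Big\}.\tag{1}$$
Unless stated otherwise, $f(z)=hz^++b(-z)^+$ with $h>0$ and $0<b\le\infty$, where $b=\infty$ forbids shortages. In this case
$$F_c(Q)=\frac{\lambda a}{Q}+\lambda x(Q)+\frac Q2H(x(Q)),\qquad H(y)=\frac{b(h+ry)}{b+h+ry},\tag{2}$$
with $H(y)=h+ry$ if $b=\infty$. This is relation (8) of Birbil et al. (2015) with $Q=\lambda T$.

Let $\mathcal P_3$ be the set of all parameter vectors $(a,h,b,r)$. Let $\mathcal P_1$ be the subset with $r=0$, and $\mathcal P_2$ the subset with $b=\infty$.

A function $g$ is *unimodal* if $g(Q_2)\le\max\{g(Q_1),g(Q_3)\}$ whenever $Q_1\le Q_2\le Q_3$. This property is preserved by positive scaling and pointwise limits. For a continuous, strictly increasing $s:I\to\mathbb R$, we call $g$ *$s$-convex* if $g\circ s^{-1}$ is convex.

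We use two standard facts. First, let $s'$ be positive and continuous, and let $g$ be continuous on $I$ and locally Lipschitz with right derivatives in its interior. Then $g$ is $s$-convex if and only if $g'/s'$ is increasing. Second, $g$ is convex in the variable $-1/Q$ if and only if $Qg(Q)$ is convex. This is the perspective property (Boyd and Vandenberghe, 2004).

**Definition 3.1** *For $j\in\{1,2,3\}$, an ordering cost function has property*

- *(L$_j$) if, for every vector in $\mathcal P_j$, each local minimizer of $F_c$ on $I$ is global;*
- *(U$_j$) if, for every vector in $\mathcal P_j$, the function $F_c$ is unimodal on $I$;*
- *(V$_j$) if there is one function $s$ such that $F_c$ is $s$-convex for every vector in $\mathcal P_j$.*

**Lemma 3.1** *Property (V$_j$) implies (L$_j$), and (L$_j$) implies (U$_j$).*

Proof. The first implication holds because $s$ is a homeomorphism onto an interval. For the second, suppose that $F_c(Q_2)>\max\{F_c(Q_1),F_c(Q_3)\}$ with $Q_1<Q_2<Q_3$. The function $F_c$ is lower semi-continuous and at least $\lambda a/Q+QH(0)/2$. It therefore attains its minimum on each of $I\cap(0,Q_2]$ and $I\cap[Q_2,\infty)$. Neither minimizer is $Q_2$, so both are local minimizers on $I$. If their values differ, (L$_j$) fails.

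If the values are equal, increase $a$ by a small $\delta>0$ that preserves the strict inequality at $Q_2$. The left minimum rises by at least $\lambda\delta/Q_2$ and the right minimum by less. Again (L$_j$) fails. □

The next lemma is the form of the perturbation argument that we need.

**Lemma 3.2** *Let $g$ be a real function on $[Q_1,Q_3]\subset(0,\infty)$.*

*(i) If $g(Q_1)\ge g(Q_3)$ and $g(Q)+BQ$ is unimodal for all $B\ge0$, then $g$ lies on or below its chord.*

*(ii) If $g(Q_1)\le g(Q_3)$ and $g(Q)+A/Q$ is unimodal for all $A\ge0$, then $Qg(Q)$ lies on or below its chord.*

Proof. Choose $B\ge0$, respectively $A\ge0$, so that the perturbed function has the same value $v$ at both endpoints. Unimodality gives $g(Q)\le v-BQ$, respectively $Qg(Q)\le vQ-A$, with equality at the endpoints. □

**4. Instances related to convex optimization problems.** We call $Q_0\in[\inf I,\sup I]\subseteq[0,\infty]$ a *turning point* if $x$ decreases on $I^-=\{Q\in I:Q\le Q_0\}$ and increases on $I^+=\{Q\in I:Q\ge Q_0\}$. Either set may be empty.

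**Definition 4.1** *An ordering cost function belongs to $\mathcal E_j$ if it is continuous and, for some turning point, satisfies the first $j$ of the following conditions.*

- *(C1) The function $x$ is convex on $I^-$, and $c$ is convex on $I^+$.*
- *(C2) The function $u$ is concave on $I^-$.*
- *(C3) On $I^+$, the function $u$ is concave in the variable $Q^{-7}$.*

Since the reciprocal of a positive concave function is convex, (C2) implies the first half of (C1). Our main result is the following.

**Theorem 4.1** *For every ordering cost function $c$ and each $j\in\{1,2,3\}$, the properties (L$_j$), (U$_j$), (V$_j$) and $c\in\mathcal E_j$ are equivalent.*

By Lemma 3.1, it remains to show that (U$_j$) implies $c\in\mathcal E_j$ and that $c\in\mathcal E_j$ implies (V$_j$). The next three subsections do so for $j=1,2,3$. We shall use
$$D(Q)=Qc'(Q)-c(Q)=Q^2x'(Q).$$
Under (C1), $D$ is nonnegative and increasing on $I^+$, since $dD=Q\,dc'$. Here and below, differentials denote Stieltjes measures.

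**4.1 Zero opportunity costs.** We first show that unimodality forces the regularity needed later.

**Lemma 4.1** *Each of (U$_1$), (U$_2$), (U$_3$) implies $c\in\mathcal E_1$. Conversely, $c\in\mathcal E_1$ implies (V$_1$).*

Proof. All three parameter sets contain the vectors with $r=0$ and $b=\infty$. By (2) and passage to limits, $x(Q)+A/Q+BQ$ is unimodal for all $A,B\ge0$. Hence one part of Lemma 3.2 applies to $x$ on every $[Q_1,Q_3]\subseteq I$.

In either case $c$ has a continuous majorant on $[Q_1,Q_3]$ that agrees with it at the endpoints. So $c$ is upper semi-continuous from both sides, and therefore continuous. The continuous unimodal function $x$ has a turning point. Lemma 3.2(i) on $I^-$ and Lemma 3.2(ii) on $I^+$ now give (C1).

Conversely, let $c\in\mathcal E_1$. Put $\omega=\min\{2/Q,-x''/x'\}$ at the points where $x'<0$ and $x''$ exists, and $\omega=2/Q$ elsewhere. Fix $q\in I$ and define $s$ by
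$$s'(Q)=\exp\Big(-\int_q^Q\omega\Big).$$
Since $0\le\omega\le2/Q$, the function $s'$ decreases and $Q^2s'$ increases. Thus $Q$ and $1/Q$ are $s$-convex.

On the initial interval where $x'<0$, the function $\log(-x')$ decreases. For $Q_1<Q_2$ in this interval we therefore have
$$\log\frac{x'(Q_2)}{x'(Q_1)}\le\int_{Q_1}^{Q_2}\frac{x''}{x'}\le\log\frac{s'(Q_2)}{s'(Q_1)}.$$
So $x'/s'$ is negative and increasing there. It vanishes at the remaining points to the left of $Q_0$, and on $I^+$ it is a positive multiple of $D$. Hence $x$ is $s$-convex. For $r=0$, the function $F_c$ is a positive combination of $1/Q$, $x$ and $Q$. □

**4.2 Positive opportunity costs without shortages.** From now on we use a simpler variable. Let $\bar c(Q)=c(\min\{Q,Q_0\})$, with $\bar c=1$ if $Q_0=0$, and define $s$ by
$$s'(Q)=\frac{\bar c(Q)^2}{Q^2}.\tag{3}$$
Thus $s'=x^2$ on $I^-$, while on $I^+$ the function $s$ is affine in $-1/Q$.

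**Lemma 4.2** *Each of (U$_2$), (U$_3$) implies $c\in\mathcal E_2$. Conversely, if $c\in\mathcal E_2$, then $1/Q$, $Q$, $x$ and $c$ are $s$-convex for the variable (3), and (V$_2$) holds.*

Proof. Lemma 4.1 gives $c\in\mathcal E_1$. Take $b=\infty$ and let $a,h\downarrow0$ in (2). The limit is $x(Q)(\lambda+rQ/2)$. By scaling and a further limit, $x(Q)(A+BQ)$ is unimodal for all $A,B\ge0$.

Let $\ell(Q)=A+BQ$ be the chord of $u$ over $[Q_1,Q_3]\subseteq I^-$. Then $B\ge0$ because $u$ increases there, and
$$A=\frac{Q_1Q_3}{Q_3-Q_1}\Big(\frac1{c(Q_1)}-\frac1{c(Q_3)}\Big)\ge0.\tag{4}$$
The unimodal function $x\ell$ equals one at both endpoints, so $\ell\le u$ between them. This proves (C2).

Conversely, let $c\in\mathcal E_2$. The quotients $g'/s'$ are as follows.

| $g$ | Left of $Q_0$ | Right of $Q_0$ |
|---|---|---|
| $1/Q$ | $-1/c^2$ | $-1/\bar c^2$ |
| $Q$ | $u^2$ | $Q^2/\bar c^2$ |
| $x$ | $-u'$ | $D/\bar c^2$ |
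| $c$ | $u-Qu'$ | $Q^2c'/\bar c^2$ |

Every entry is increasing; in the last row we use $d(u-Qu')=-Q\,du'\ge0$. At an interior turning point the first two rows are continuous. The third row is nonpositive on the left and nonnegative on the right. The fourth is at most $u(Q_0)$ on the left and at least $u(Q_0)$ on the right. All four functions are therefore $s$-convex. For $b=\infty$ we have $F_c=\lambda a/Q+\lambda x+hQ/2+rc/2$, which gives (V$_2$). □

**4.3 Positive opportunity costs with shortages.** For $r>0$ and $0<b<\infty$, put $\rho=r/(b+h)$. Relations (1) and (2) give
$$\varphi(Q)=\frac{bh}{2(b+h)}Q^2+\frac{b^2\rho}{2(b+h)}\psi_\rho(Q),\qquad\psi_\rho(Q)=\frac{Q^2}{\rho+u(Q)}.\tag{5}$$
The exponent in (C3) comes from completing a square in the second derivative of $\psi_\rho$.

**Lemma 4.3** *Let $c\in\mathcal E_1$. Then $\psi_\rho$ is convex on $I^+$ for every $\rho>0$ if and only if (C3) holds.*

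Proof. By continuity we may work in the interior of $I^+$. There $u$ is locally Lipschitz and $u'$ is locally of bounded variation. Define
$$\nu=-Q^8u'=\Big(\frac{Q^4}{c}\Big)^2D=(e-1)\frac{Q^8}{c}\ge0.\tag{6}$$
The slope of $u$ with respect to the decreasing variable $Q^{-7}$ is $\nu/7$. So (C3) holds if and only if $\nu$ increases. The product rule gives
$$d\nu=\Big(\frac{Q^4}{c}\Big)^2dD+\frac{2(4-e)}{Q}\,\nu\,dQ.\tag{7}$$
Write $w=\rho+u$. Then $\psi_\rho'=2Q/w+\nu/(Q^6w^2)$, and a second use of the product rule yields
$$d\psi_\rho'=\frac{2(w+Qu')^2}{w^3}\,dQ+\frac{d\nu}{Q^6w^2}.\tag{8}$$
If $\nu$ increases, the right side is nonnegative and $\psi_\rho$ is convex.

Suppose now that every $\psi_\rho$ is convex. By (7), the singular part of $d\nu$ is nonnegative, and $\nu'\ge0$ almost everywhere on $\{e\le4\}$. Consider a point $Q$ at which $e(Q)>4$ and $\nu$ is differentiable. At this point $u'$ is continuous, so (8) holds as an identity between ordinary derivatives for every $\rho>0$.

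Choose $\rho=(e(Q)-2)u(Q)>0$. Since $Qu'=(1-e)u$, we get $w+Qu'=0$ at $Q$. Convexity of $\psi_\rho$ then gives $\nu'(Q)\ge0$. Both parts of $d\nu$ are thus nonnegative. □

**Lemma 4.4** *Property (U$_3$) implies $c\in\mathcal E_3$.*

Proof. We have $c\in\mathcal E_2$ by Lemma 4.2. Given $A,\rho>0$, take $(a,h,b,r)=(tA/\lambda,1,2t,2t\rho)$. As $t\to\infty$,
$$\frac{F_c(Q)}t\to\frac AQ+\frac{\rho Q}{\rho+u(Q)}.$$
The limit is unimodal, and this extends to $A=0$. Its second term increases on $I^+$, so Lemma 3.2(ii) shows that $\psi_\rho$ is convex there. Lemma 4.3 gives (C3). □

For the converse we prove more than Theorem 4.1 requires. The holding and backlog cost rates need not be linear.

**Theorem 4.2** *Let $c\in\mathcal E_3$, $a>0$ and $r\ge0$. Let $f:\mathbb R\to[0,\infty)$ be any convex function with $f(0)=0$. Then the function $F_c$ in (1) is $s$-convex for the variable (3).*

Proof. *Step 1: the interval $I^-$.* By Lemma 4.2 it suffices to treat $\varphi(Q)/Q$. Take $Q_1<Q_3$ in $I^-$, and let $S(Q)$ be the affine function that interpolates optimal order-up-to levels at $Q_1$ and $Q_3$. Then $0\le S(Q)\le Q$ on $[Q_1,Q_3]$.

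There are nonnegative, locally finite measures $\mu_+,\mu_-$ on $[0,\infty)$ with
$$f(z)=\int(z-t)^+\mu_+(dt)+\int(-z-t)^+\mu_-(dt).$$
Substituting $S=S(Q)$ in (1), we obtain
$$\frac{\varphi(Q)}Q\le\int\frac{((S-t)^+)^2}{2Q}\mu_+(dt)+\int\frac{((Q-S-t)^+)^2}{2Q}\mu_-(dt)+\frac r2x(Q)\frac{S^2}Q,\tag{9}$$
with equality at $Q_1$ and $Q_3$. We claim that the right side is $s$-convex.

Each integrand is a positive multiple of a function $((\alpha Q+\beta)^+)^2/Q$. This function is continuously differentiable, and its nonzero piece is $\alpha^2Q+2\alpha\beta+\beta^2/Q$. It is $s$-convex because $Q$ and $1/Q$ are.

For the last term, the function $k=S^2/Q$ is smooth, nonnegative and convex. Since $s'=x^2$ and $u$ is concave,
$$\frac{(xk)'}{s'}=uk'-u'k,\qquad d(uk'-u'k)=uk''\,dQ-k\,du'\ge0.$$
This proves the claim. By (9), the function $\varphi/Q$ lies on or below each of its chords in the variable $s$, as required.

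*Step 2: the interval $I^+$.* By (C1) and the perspective property, it suffices to show that $\varphi$ is convex on $I^+$. Suppose first that $f(z)=hz^++b(-z)^+$ with finite $h,b\ge0$. If $br=0$, then $\varphi$ is a nonnegative multiple of $Q^2$. Otherwise (5) and Lemma 4.3 apply.

For general $f$, fix $Q^*\in I^+$. The derivative with respect to $S$ of the expression minimized in (1) is
$$f(S)+rx(Q^*)S-f(S-Q^*).$$
It is continuous and increasing on $[0,Q^*]$, nonpositive at $0$ and nonnegative at $Q^*$. Choose a zero $S^*$ and put $B^*=Q^*-S^*$. Define
$$\tilde f(z)=\frac{f(S^*)}{S^*}z^++\frac{f(-B^*)}{B^*}(-z)^+,$$
where $0/0$ is read as zero, and let $\tilde\varphi$ be the corresponding function in (1).

The rates $f$ and $\tilde f$ agree at $S^*$ and $-B^*$, so $S^*$ is optimal at $Q^*$ for both. By convexity, $f-\tilde f$ is nonpositive on $[-B^*,S^*]$ and nonnegative elsewhere. Its integral over any interval is therefore at least $K=\int_{-B^*}^{S^*}(f-\tilde f)$. Consequently $\varphi\ge\tilde\varphi+K$, with equality at $Q^*$. Since $Q^*$ was arbitrary, $\varphi$ is a pointwise maximum of convex functions on $I^+$.

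*Step 3: an interior turning point.* Let $c_0(Q)=x(Q_0)Q$. Step 1, applied to $c_0$ with turning point $\sup I$, shows that $F_{c_0}$ is convex in $Q$. Since $c\ge c_0$, we have $F_c\ge F_{c_0}$, with equality at $Q_0$. The one-sided derivatives at $Q_0$ thus satisfy
$$(F_c)'_-\le(F_{c_0})'_-\le(F_{c_0})'_+\le(F_c)'_+.$$
As $s'$ is continuous and positive, the two $s$-convex pieces form an $s$-convex function on $I$. □

Theorem 4.2 covers finite $b$, and Lemma 4.2 covers $b=\infty$ with the same variable. This gives (V$_3$) and completes the proof of Theorem 4.1.

**4.4 Recognizing easy ordering cost functions.** In common situations the conditions reduce to simple tests.

**Corollary 4.1** *Let $c$ be an ordering cost function.*

*(i) If the unit cost decreases on $I$, then $c\in\mathcal E_2$, $c\in\mathcal E_3$ and concavity of $u$ are equivalent. The functions with decreasing unit cost and concave $u$ are closed under addition.*

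*(ii) If $c$ is convex, then $c\in\mathcal E_2$. If moreover $e\le4$, then $c\in\mathcal E_3$. For polyhedral convex $c$, the condition $e\le4$ is also necessary for $c\in\mathcal E_3$.*

*(iii) Let $I=(0,\infty)$. Every $c\in\mathcal E_3$ satisfies $e\le8$. Conversely, if $c$ is continuously differentiable and $e$ is increasing and at most $8$, then $c\in\mathcal E_3$.*

Proof. (i) The unit cost is constant on $I^+$, so the equivalence follows from Definition 4.1. For a sum of two costs we have $u=(1/u_1+1/u_2)^{-1}$, which is a concave increasing function of $(u_1,u_2)$.

(ii) The sets $\{Q:c(Q)\le vQ\}$ are intervals, so $x$ is unimodal and has a turning point. In the interior of $I^-$, the function $c$ is the maximum of its tangents $\alpha Q+\beta$, where $\alpha=c'\ge0$ and $\beta=-D\ge0$. Hence $u$ is a minimum of concave functions $Q/(\alpha Q+\beta)$, and $c\in\mathcal E_2$. If $e\le4$, then (7) gives $d\nu\ge0$. If $c$ is polyhedral and $e>4$ somewhere, there is an interval on which $e>4$ and $dD=0$. By (7), $\nu$ strictly decreases there.

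(iii) On $I^-$ we have $e\le1$ to the left of $Q_0$. For $Q\in I^+$, monotonicity of $\nu$ gives
$$u(Q)\ge\int_Q^\infty\nu(q)q^{-8}\,dq\ge\frac{\nu(Q)}{7Q^7}=\frac{e(Q)-1}{7}\,u(Q).$$
For the converse, take $Q_0$ where $e-1$ changes sign, allowing $0$ and $\infty$. Then $u'=(1-e)/c$ decreases on $I^-$. On $I^+$, both $e-1$ and $Q^8/c$ are nonnegative and increasing, so $\nu$ increases by (6). □

**Example 4.1 (Smooth Schedules)** Let $I=(0,\infty)$. A finite sum $\sum_i\alpha_iQ^{p_i}$ with $\alpha_i>0$ and $p_i\ge0$ has increasing elasticity with limit $\max_ip_i$. It therefore lies in $\mathcal E_3$ exactly when all $p_i\le8$. The function $\log(1+Q)$ lies in $\mathcal E_3$, since $u=\int_0^1(1+Q)^t\,dt$ is concave and increasing.

The three classes are distinct. We have $Q^9\in\mathcal E_2\setminus\mathcal E_3$. The function $1-\exp(-Q)$ has the convex decreasing unit cost $\int_0^1\exp(-tQ)\,dt$, but $u=1+Q/2+Q^2/12+O(Q^4)$ is not concave. It thus lies in $\mathcal E_1\setminus\mathcal E_2$.

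**Example 4.2 (Several Items with Shared Resources)** Suppose that item $i$ has its own parameters, a cost rate as in Theorem 4.2, and an ordering cost $c_i\in\mathcal E_3$. Consider minimizing $\sum_iF_{c_i}(Q_i)$ subject to
$$\sum_iQ_i\le W,\qquad\sum_ic_i(Q_i)\le B,\qquad\sum_i\lambda_i/Q_i\le N.$$
These constraints limit space, expenditure and the number of orders. By Lemma 4.2 and Theorem 4.2, the problem is a convex program in the variables $s_i(Q_i)$. In the original variables, even its feasible set can be nonconvex.

**5. Instances related to global optimization problems.** We now consider two families that extend beyond $\mathcal E_3$, namely convex and subadditive ordering costs.

**5.1 Convex ordering costs with elasticity above four.** The threshold in Corollary 4.1(ii) is abrupt. Beyond it, there is no bound on the number of local minima.

**Theorem 5.1** *For every $E>4$ there is a parameter vector with the following property. For every $N\in\mathbb N$, some polyhedral convex ordering cost function on $(0,\infty)$ with $e\le E$ gives at least $N$ strict local minimizers of $F_c$.*

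Proof. Fix $k\in(4,E)$ and consider the cost $\ell(Q)=1+k(Q-1)$ near $Q=1$. For $\rho=k-2$, relations (6)–(8) give
$$\psi_\rho''(1)=\frac{2(4-k)}{k-1}<0.$$
Take $r=\rho$ and $b=1-h$. By (5), we may choose $h>0$ so small that $\varphi''(1)<0$. The derivative of $\lambda x+\varphi/Q$ at $1$ is positive, so some $a>0$ gives $F_\ell'(1)=0$. Then $F_\ell''(1)=\varphi''(1)<0$.

Let $\Phi(Q,y)$ be the right side of (2) with $c(Q)$ replaced by $y$. This function is smooth and $\Phi_y>0$. The implicit function theorem gives a smooth $\gamma$ near $1$ with $\gamma(1)=1$ and $\Phi(Q,\gamma(Q))=\Phi(1,1)$. Differentiating this identity twice shows that
$$\gamma'(1)=k,\qquad\gamma''(1)=-\frac{F_\ell''(1)}{\Phi_y(1,1)}>0.$$
Choose $\delta>0$ so that $\gamma$ is strictly convex on $[1,1+\delta]$ and $(1+\delta)\gamma'(1+\delta)<E$.

Let $c$ interpolate $\gamma$ linearly at $N+2$ points of this interval, including both endpoints. Extend the last piece to the right, and put $c(Q)=Q$ for $Q\le1$. Then $c$ is positive, increasing and polyhedral convex. Its elasticity is one on $(0,1)$, is below $E$ on $[1,1+\delta]$, and decreases afterwards. Between interpolation points we have $c>\gamma$, and hence $F_c>\Phi(1,1)$. Equality holds at these points, so each of the $N$ interior ones is a strict local minimizer. □

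**Example 5.1 (Carload Discount Schedule)** Consider Example 5.1 of Birbil et al. (2015). Trucks have capacity $C$ and setup cost $\sigma\ge0$, and the unit price is $p>0$. The freight charge $g$ for one truck is increasing and polyhedral concave, with $g(0)=0$ and initial slope $\alpha_1$. Thus
$$c(Q)=pQ+ng(C)+g(Q-nC)+(n+1)\sigma,\qquad nC<Q\le(n+1)C.$$
Let $\bar\alpha=p+(g(C)+\sigma)/C$ be the unit cost of a full load. Since $c(Q)\ge\bar\alpha Q$, we have $e\le(p+\alpha_1)/\bar\alpha$ on every affine piece. Suppose that
$$p+\alpha_1\le4\bar\alpha.\tag{10}$$
By Corollary 4.1(ii), minimization over each piece, on the closure of its own interval in $(0,\infty)$, is a convex problem after a change of variable. This holds for all parameters and for either sign of the constant term. The Lipschitz step in that example is then unnecessary.

For $\sigma=0$, condition (10) is exact. If it fails, then $e>4$ immediately to the right of $nC$ for every $n\ge1$. By Theorem 4.1, the problem on that piece has a spurious local minimum for some parameter vector.

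**5.2 Subadditive ordering costs.** Let $I=(0,\infty)$, and suppose that $c(Q+q)\le c(Q)+c(q)$, so that splitting an order never saves money. We measure the deviation from unimodality by
$$\Gamma(c)=\sup\frac{F_c(Q_2)}{\max\{F_c(Q_1),F_c(Q_3)\}},$$
where the supremum is over $\mathcal P_3$ and all $Q_1\le Q_2\le Q_3$. By Theorem 4.1, $\Gamma(c)=1$ exactly when $c\in\mathcal E_3$. Let $\hat u$ be the least concave majorant of $u$, and put $\hat c(Q)=Q/\hat u(Q)$. The factor two below comes from the classical estimate for concave majorants (Bennett and Sharpley, 1988, Chapter 2).

**Theorem 5.2** *Let $c$ be a subadditive ordering cost function on $(0,\infty)$. Then $\hat c$ is the greatest minorant of $c$ in $\mathcal E_2$, and also in $\mathcal E_3$. Moreover,*
$$\Gamma(c)=\sup_{Q>0}\frac{c(Q)}{\hat c(Q)}\le2,$$
*and the value two is attained by $c(Q)=\min\{Q,1\}$.*

Proof. Monotonicity and subadditivity give $c(Q)\le(1+Q/q)c(q)$, that is, $u(q)\le(q+Q)/c(Q)$. The right side is affine in $q$, so $\hat u(Q)\le2u(Q)$. Since $\hat u$ is positive and concave on $(0,\infty)$, it increases and $\hat u(Q)/Q$ decreases. Thus $\hat c$ is an ordering cost function, $\hat c\le c$, and $\hat c\in\mathcal E_3$.

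Let $c_0\le c$ belong to $\mathcal E_2$, with turning point $Q_0$, and put $u_0=Q/c_0\ge u$. If $Q_0=\infty$, then $u_0$ is concave and $u_0\ge\hat u$. Otherwise, for $Q\in I^+$, $q>0$ and large integers $n$,
$$u(q)\le u(nq)\le u_0(nq)\le u_0(Q).$$
So $M=\sup u$ satisfies $M\le u_0$ on $I^+$. The function $\min\{u_0,M\}$ is concave and increasing on $I^-$ and constant on $I^+$. It is a concave majorant of $u$, and again $u_0\ge\hat u$. Hence $c_0\le\hat c$.

Let $K=\sup c/\hat c\ge1$. The function $H$ is increasing and concave with $H(0)\ge0$, so $H(Ky)\le KH(y)$. It follows that $F_{\hat c}\le F_c\le KF_{\hat c}$. Unimodality of $F_{\hat c}$ gives $\Gamma(c)\le K$.

For the reverse inequality, recall that $\hat u(Q_2)$ is the supremum of $u(Q_2)$ and the values $\ell(Q_2)$ of the chords of $u$ with endpoints $Q_1<Q_2<Q_3$. It suffices to show that $\Gamma(c)\ge\ell(Q_2)/u(Q_2)$ for each such chord.

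If $\ell$ has nonnegative slope, its constant term is nonnegative by (4). As in Lemma 4.2, $x\ell$ is then a limit of scaled objective functions. Its values at the three points are $1$, $\ell(Q_2)/u(Q_2)$ and $1$, which gives the inequality.

If the slope is negative, use the limiting objective $x$ at the points $Q_1<Q_2<nQ_1$ for a large integer $n$. Since $x(nQ_1)\le x(Q_1)$, we obtain $\Gamma(c)\ge u(Q_1)/u(Q_2)\ge\ell(Q_2)/u(Q_2)$.

Finally, $c(Q)=\min\{Q,1\}$ gives $u=\max\{1,Q\}$ and $\hat u=1+Q$. The ratio equals two at $Q=1$. □

Easy minorants are useful through the dominance argument in Lemma 5.1 of Birbil et al. (2015), which confines an optimum between points where the minorant touches $c$. The last example applies their argument to the larger class now available.

**Example 5.2 (Truckloads with Volume Discounts)** Let $c(Q)=p(Q)+t(C\lceil Q/C\rceil)$, where $Q/p(Q)$ and $Q/t(Q)$ are positive and concave on $(0,\infty)$. Both the purchase price and the charge per truck may be discounted. By Corollary 4.1(i), $c_0=p+t$ lies in $\mathcal E_3$. Also $c_0\le c$, with equality at multiples of $C$.

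Let $\hat Q$ minimize $F_{c_0}$ and put $n=\lceil\hat Q/C\rceil$. For $Q\ge nC$, unimodality gives
$$F_c(Q)\ge F_{c_0}(Q)\ge F_{c_0}(nC)=F_c(nC).$$
If $n>1$, the same argument applies to $Q\le(n-1)C$. On $((n-1)C,nC]$, the function $c$ equals $c_1=p+t(nC)\in\mathcal E_3$, and $c\le c_1$ at the left endpoint. Algorithm 1 therefore finds an optimum by solving two convex problems, regardless of the number of trucks.

**Algorithm 1:** Optimal order size for truckloads with volume discounts

1. Minimize $F_{c_0}$ in the variable (3) to obtain $\hat Q$, and set $n=\lceil\hat Q/C\rceil$.
2. Minimize $F_{c_1}$ over the positive $Q\in[(n-1)C,nC]$, in the variable (3) for $c_1$, to obtain $Q^*$.
3. If $n>1$ and $F_c((n-1)C)<F_c(Q^*)$, return $(n-1)C$. Otherwise return $Q^*$.

**6. Conclusion and Future Research.** We have determined the positive, increasing, lower semi-continuous ordering costs for which the EOQ model never has a spurious local minimum. They are exactly the costs for which a single change of variable makes the model convex for all parameters. Opportunity costs narrow the admissible economies of scale, and adding shortages narrows the admissible diseconomies. Passing from linear to convex holding and backlog cost rates imposes no further restriction.

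The characterization is uniform in the parameters, so a function outside the class may still be easy for a particular buyer. It would be useful to find the corresponding classes when the opportunity cost rate is bounded or a minimum fill rate is imposed. Random demand is another direction. Our proof uses that the cost rate is minimized at zero net inventory for every unit cost, and this need not hold in the presence of safety stock.
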